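# Compressed Composite Least Squares Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex loss that is Fisher consistent for $k$ classes needs $k-1$ decision functions. When $k$ is very large, one fits fewer functions and accepts an error rate that may exceed the Bayes rate by some $\epsilon$. Least squares with a random output code gives this guarantee with order $\epsilon^{-2}\log k$ functions. No output code, whether fitted by least squares or by cross-entropy, can lower the exponent 2. The composite squared loss of Park, Liu, Liu and Scholl (2010) differs from these losses in that its curvature depends on the label. In this article, we prove that label-dependent curvature lowers the exponent to 1. We construct a strictly convex combination of squared losses that uses $\epsilon^{-1}\operatorname{polylog}(k)$ functions, is fitted in closed form, and determines every class probability to within $\epsilon$ for all distributions simultaneously. Up to the logarithmic factor, no convex loss does better. For any fixed exponent above 1, the constant in the excess risk bound is polynomial in $1/\epsilon$ and $\log k$.

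**Keywords:** Extreme Classification; Fisher Consistency; Label Embedding; Prediction Dimension; Probability Estimation; Squared Loss

## 1 Introduction

Classification problems in search, recommendation and language modeling can involve millions of classes. In such problems the number of decision functions largely determines the size of the model.

Two kinds of methods are in use. Simultaneous methods, such as the multicategory SVM of Lee et al. (2004), fit about one function per class. They can be Fisher consistent, and every consistent convex loss needs at least $k-1$ functions (Ramaswamy and Agarwal, 2016). Coding methods replace each label by a short code word and fit one function per coordinate (Dietterich and Bakiri, 1995; Hsu et al., 2009). They give smaller models but are only approximately consistent.

Park et al. (2010) looked for a classifier that stays practical as $k$ grows. Their Composite Least Squares (CLS) classifier mixes two squared losses, has a closed-form solution and estimates class probabilities. It still fits $k-1$ free functions. For very large $k$, their aims suggest asking for a classifier that

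- minimizes one convex loss, in closed form;
- comes within $\epsilon$ of the Bayes rate for every distribution;
- estimates every class probability to within $\epsilon$;
- uses as few functions as any convex loss can.

We show that these requirements can be met together, up to a power of $\log k$. The table gives the order of the number of functions for $k^{-1/2}\le\epsilon\le1/16$.

| Losses | Necessary (Theorem 2) | Sufficient |
|---|---|---|
| Coding losses | $\epsilon^{-2}\log k/\log(1/\epsilon)$ | $\epsilon^{-2}\log k$ (Zhang and Scott, 2025) |
| Composite squared losses | $\epsilon^{-1}\sqrt{\log k/\log(1/\epsilon)}$ | $\epsilon^{-1}\log^{16}k$ (**Theorem 1**) |
| All convex losses | $\epsilon^{-1}$ | at most the entry above |

For example, at $\epsilon=k^{-1/2}$ every output code needs order $k$ functions, while a composite squared loss needs only $k^{1/2+o(1)}$. Theorem 1 is our main contribution. The lower bounds adapt known arguments.

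Section 2 reviews existing losses and bounds. Section 3 states the main results and describes the probability estimator. Section 4 constructs the loss and gives the closed-form solution. Section 5 discusses limitations, and the Appendix contains the proofs.

## 2 Background on Classification with Many Classes

Let $Y\in[k]=\{1,\dots,k\}$ be the label and $X$ the covariate. The vector $P(x)$ of conditional class probabilities lies in the simplex $\Delta_k$. We fit $f=(f_1,\dots,f_m)$ with a loss $V:\mathbb R^m\times[k]\to[0,\infty)$, and predict $\operatorname{pred}(f(x))$ for a fixed rule $\operatorname{pred}:\mathbb R^m\to[k]$. For $p\in\Delta_k$, put

$$V(u,p)=\sum_yp_yV(u,y),\qquad \mathcal E(u,p)=V(u,p)-\inf_{u'}V(u',p).$$

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\circ$ for the entrywise product, and $\mathbf 1$ for the vector of ones. For a set $\mathcal Y$ of classes, $\mathbf 1_{\mathcal Y}$ is its indicator and $p(\mathcal Y)=\sum_{j\in\mathcal Y}p_j$. Absolute values and inequalities of vectors and matrices are entrywise. The constants $c$, $C$ and those in $O(\cdot)$ are absolute.

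### 2.1 Output Codes

We call $V$ a *coding loss* if the label enters only through a linear term:

$$V(u,y)=\Omega(u)-z_y^Tu+c_y.\tag{1}$$

Examples are the squared distance to a code word, a sum of logistic losses for the bits of a code word, and softmax cross-entropy with fixed class embeddings. One-versus-rest least squares is a special case. The minimizers of $V(\cdot,p)$ depend on $p$ only through the $m$ numbers $\sum_yp_yz_y$.

### 2.2 Simultaneous Least Squares

Park et al. (2010) used the loss

$$\gamma(k-1-u_y)^2+(1-\gamma)\sum_{j\ne y}(1+u_j)^2,\qquad \sum_ju_j=0.\tag{2}$$

At $\gamma=1/2$ this is a coding loss. For other $\gamma$ the Hessian depends on $y$, and the minimizer is a nonlinear rational function of $p$. Their experiments show that this can improve accuracy. We show that the same feature reduces the number of functions needed.

### 2.3 Existing Bounds

We call $(V,\operatorname{pred})$ *$\epsilon$-Fisher consistent* if, for every $p\in\Delta_k$ and every sequence $u_n$ with $\mathcal E(u_n,p)\to0$,

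$$\limsup_n\Big\{\max_jp_j-p_{\operatorname{pred}(u_n)}\Big\}\le\epsilon .$$

This is a pointwise form of the approximate consistency used by Zhang (2026).

The closest earlier result is that of Zhang and Scott (2025). They bound the excess error of least squares by the coherence of the code. With a random code, this gives $\epsilon$-Fisher consistency for $m=O(\epsilon^{-2}\log k)$. Nueve et al. (2024) study least squares with polytope codes under low-noise assumptions. Zhang (2026) obtains the same $\epsilon^{-2}$ dependence for the Jaccard loss. All of these compressed losses have the form (1).

The exponent 2 is also familiar from deterministic linear sketches of a frequency vector (Nelson et al., 2012). Random hashing needs only $O(\epsilon^{-1}\log k)$ sums to succeed with high probability at a *fixed* $p$ (Cormode and Muthukrishnan, 2005), and Medini et al. (2019) use it for classification. Fisher consistency requires one loss that works at every $p$.

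## 3 Compressed Composite Least Squares Classifier

A *composite squared loss* is a loss of the form

$$V(u,y)=\|A_yu-z_y\|^2,\tag{3}$$

where each $A_y$ has full column rank. This includes (2) for $0<\gamma<1$. The minimizer of $V(\cdot,p)$ is

$$\Big(\sum_yp_yA_y^TA_y\Big)^{-1}\sum_yp_yA_y^Tz_y .$$

This formula involves about $m^2/2$ linear statistics of $p$, but the prediction rule sees only the $m$ numbers it returns. The problem is to design $A_y$ and $z_y$ so that solving the normal equations keeps the information that matters at the given $p$.

### 3.1 Properties of the Classifier

**Theorem 1.** *Let $k\ge5$ and $4/k\le\epsilon<1$, and let $\nu$ be an integer with $1\le\nu\le\log_2(2/\epsilon)$. There are a composite squared loss on $\mathbb R^m$, with all entries of $A_y$ and $z_y$ in $[-1,1]$, a Borel map $\hat p:\mathbb R^m\to\Delta_k$, and a number $\Lambda>0$, such that*

$$m\le C\epsilon^{-1-10/\nu}\log^{16}k,\qquad \Lambda\le(\epsilon^{-1}\log k)^{C\nu^4},$$

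*and, for all $p\in\Delta_k$ and $u\in\mathbb R^m$,*

$$\mathcal E(u,p)\le1/\Lambda\quad\Longrightarrow\quad\|\hat p(u)-p\|_\infty\le\epsilon/2.\tag{4}$$

*In particular, the loss is $\epsilon$-Fisher consistent with $\operatorname{pred}(u)=\arg\max_j\hat p_j(u)$.*

**Remark 1.** The choice $\nu=\lfloor\log_2(2/\epsilon)\rfloor$ gives $m=O(\epsilon^{-1}\log^{16}k)$ with a quasi-polynomial $\Lambda$. A fixed $\nu$ gives an exponent as close to 1 as desired, with $\Lambda$ polynomial in $1/\epsilon$ and $\log k$. For $\epsilon<4/k$, the loss (2) already uses fewer than $4/\epsilon$ functions.

Let $\operatorname{gap}(x)$ be the difference between the two largest entries of $P(x)$. Let $R^*$ be the Bayes error, and let $\mathcal E_V(f)=\mathbb E\,\mathcal E(f(X),P(X))$ be the excess $V$-risk.

**Corollary 1.** *For the loss in Theorem 1, every distribution of $(X,Y)$ and every measurable $f$,*

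$$\Pr\{\|\hat p(f(X))-P(X)\|_\infty>\epsilon/2\}\le\Lambda\,\mathcal E_V(f),$$

$$\Pr\{\operatorname{pred}(f(X))\ne Y\}-R^*\le\epsilon\Pr\{\operatorname{gap}(X)\le\epsilon\}+\Lambda\,\mathcal E_V(f).$$

The next theorem shows that Theorem 1 is nearly optimal and that no coding loss can match it. The prediction rule is arbitrary.

**Theorem 2.** *Suppose $(V,\operatorname{pred})$ is $\epsilon$-Fisher consistent on $\mathbb R^m$.*

*(a) If each $V(\cdot,y)$ is convex, then $m+1\ge1/(\epsilon+1/k)$.*

*(b) If $V$ is a coding loss and $k^{-1/2}\le\epsilon\le1/16$, then $m+1\ge c\,\epsilon^{-2}\log k/\log(1/\epsilon)$.*

*(c) If $V$ is a composite squared loss and $k^{-1/2}\le\epsilon\le1/16$, then $(m+1)^2\ge c\,\epsilon^{-2}\log k/\log(1/\epsilon)$.*

**Remark 2.** Take $\epsilon=k^{-a}$ with $0<a<1$. The least possible $m$ is then $k^{a+o(1)}$, both for composite squared losses and for all convex losses. For coding losses it is $k^{\min(2a,1)+o(1)}$. Part (c) shows that some power of $\log k$ must appear in Theorem 1.

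### 3.2 Probability Estimation

Let $s=2^J$ be the least power of two with $s\ge2/\epsilon$. Then $4\le s\le k$ and $\nu\le J$. Put

$$L=\lceil8\log k\rceil,\quad g=8\lceil s^{1/\nu}\rceil,\quad T=\frac{J(J+1)}2,\quad\delta=\frac1{4(T+2)s}.\tag{5}$$

Sums of $p$ over overlapping groups of classes do not determine $p_y$ accurately, because other classes can interfere in all the groups containing $y$. We therefore multiply $p$ by positive weights $\psi$ before summing. The weights depend on $p$. They are chosen so that the weighted interference at each class is small compared with that class's own weight.

**Theorem 3.** *There is a 0–1 matrix $\Phi$ with $k$ columns and $O(sL^{11}g^6)$ rows, and for each $p\in\Delta_k$ a vector $\psi^*(p)\ge\mathbf 1$, with the following property. If $p'\in\Delta_k$ and $\psi\in\mathbb R^k$ satisfy*

$$\|\psi-\psi^*(p)\|_\infty\le\tfrac12,\qquad\|\Phi\{\psi\circ(p'-p)\}\|_\infty\le\delta,$$

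*then $\|p'-p\|_\infty\le1/s$.*

Two blocks $\alpha$ and $v$ of the fitted vector $u$ will hold the coefficients of the weights and the weighted sums. Our estimator is the solution of a linear program,

$$\hat p(u)\in\arg\min_{p'\in\Delta_k}\big\|\Phi\{(\mathbf 1+\Phi^T\alpha)\circ p'\}-v\big\|_\infty .\tag{6}$$

We take the solution of least Euclidean norm, which makes $\hat p$ Borel. The estimate is always a probability vector and needs no rescaling.

## 4 Computational Algorithm

It remains to obtain $\alpha$ and $v$ from one least squares fit. Adaptive measurements are known to give quadratic savings, for instance in two-stage group testing (De Bonis et al., 2005). There, an arbitrary nonlinear computation is allowed between the stages. Here the adaptation must take place inside one set of normal equations.

Split $u$ into blocks $u_1,\dots,u_N$. A *cascade* consists of residuals

$$d_t(u,y)=H_{t,y}u_t-R_{t,y}\,(1,u_1^T,\dots,u_{t-1}^T)^T,\qquad t=1,\dots,N,\tag{7}$$

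where each $H_{t,y}$ is symmetric with all eigenvalues at least 1. Put $d_t(u,p)=\sum_yp_yd_t(u,y)$. The *output* $U(p)$ is the unique solution of the block triangular system $d_t(u,p)=0$, $t=1,\dots,N$.

**Theorem 4.** *Let $\Phi$ and $\psi^*$ be as constructed in the proof of Theorem 3. There is a cascade with $N=O(\nu^2)$ blocks, $m=O(\nu^2sL^{14}g^{10})$ coordinates and matrix entries at most $s^4$ in absolute value, whose output has two blocks $\alpha(p)$ and $v(p)$ satisfying, for every $p\in\Delta_k$,*

$$\|\mathbf 1+\Phi^T\alpha(p)-\psi^*(p)\|_\infty\le\tfrac14,\qquad v(p)=\Phi\{(\mathbf 1+\Phi^T\alpha(p))\circ p\}.$$

As in (2), we now mix squared losses with positive weights:

$$V(u,y)=\sum_{t=1}^N\tau^t\,\big\|H_{t,y}^{-1/2}d_t(u,y)\big\|^2.\tag{8}$$

**Theorem 5.** *Suppose all matrices of a cascade have norm at most $\Theta\ge1$. Let $0<\eta\le1$, $\Gamma=(2\Theta)^N$ and $\tau=\eta/(16\Theta^2\Gamma^2)$. Then (8) is a composite squared loss with all entries of $A_y$ and $z_y$ in $[-1,1]$. Moreover, for every $p\in\Delta_k$,*

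$$\mathcal E(u,p)\le\frac{\tau^N\eta^2}{4\Theta\Gamma^2}\quad\Longrightarrow\quad\|u-U(p)\|\le\eta .$$

The loss in Theorem 1 is (8) for the cascade in Theorem 4. It depends only on $k$, $\epsilon$ and $\nu$.

To fit it, write $f(x)=\mathbf X(x)\vartheta$ for a matrix $\mathbf X(x)$ of basis functions, and put $\mathbf X_i=\mathbf X(x_i)$. For $\lambda>0$, the minimizer of $\sum_iV(f(x_i),y_i)+\lambda\|\vartheta\|^2$ is

$$\hat\vartheta=\Big(\sum_i\mathbf X_i^TA_{y_i}^TA_{y_i}\mathbf X_i+\lambda I\Big)^{-1}\sum_i\mathbf X_i^TA_{y_i}^Tz_{y_i}.\tag{9}$$

All blocks are thus fitted together, from statistics collected in one pass through the data.

## 5 Summary and Discussion

We have determined, up to logarithmic factors, how many functions a quadratic loss needs in order to come within $\epsilon$ of the Bayes rule for every distribution. The answer is $1/\epsilon$, the same as for arbitrary convex losses. Coding losses need $\min(k,1/\epsilon^2)$. Label-dependent curvature, the feature that separates the CLS classifier from ordinary least squares, accounts for the whole difference.

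The result is theoretical, and we report no numerical study. We have not optimized the factor $\log^{16}k$, which is too large for the present construction to compete at practical sizes. The system (9) couples the $m$ functions, and (6) has $k$ unknowns, so fewer functions need not mean less computing time. As with other consistency results, Corollary 1 is useful only when the model is rich enough to make $\mathcal E_V(f)$ small.

Two questions remain open. One is the correct power of $\log k$, which lies between $1/2$ and $16$. The other is whether $m=\epsilon^{-1}\operatorname{polylog}(k)$ can be achieved with a polynomial $\Lambda$.

## Appendix

### Proof of Theorem 1 and Corollary 1

Take the cascade of Theorem 4. Since $\nu\le L$ and $g\le16s^{1/\nu}$, we have $m=O(s^{1+10/\nu}L^{16})$, as required. Apply Theorem 5 with $\Theta=(m+1)s^4$ and $\eta=\delta/(4\sqrt m)$, and put $\Lambda=4\Theta\Gamma^2/(\tau^N\eta^2)$. Then

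$$\log\Lambda=O\{N^2\log\Theta+N\log(1/\eta)\}=O\{\nu^4\log(sL)\}.$$

Suppose $\mathcal E(u,p)\le1/\Lambda$, so that $\|u-U(p)\|\le\eta$. Let $\alpha$ and $v$ be the two distinguished blocks of $u$, and put $\psi=\mathbf 1+\Phi^T\alpha$. Because $\Phi$ is a 0–1 matrix,

$$\|\psi-\mathbf 1-\Phi^T\alpha(p)\|_\infty\le\|\alpha-\alpha(p)\|_1\le\delta/4 .$$

Hence $\|\psi-\psi^*(p)\|_\infty\le1/2$ and $\|\Phi(\psi\circ p)-v\|_\infty\le\delta/4+\eta\le\delta/2$. The minimum in (6) is therefore at most $\delta/2$, and $\|\Phi\{\psi\circ(\hat p(u)-p)\}\|_\infty\le\delta$. Theorem 3 gives $\|\hat p(u)-p\|_\infty\le1/s\le\epsilon/2$, which proves (4).

When this bound holds, the predicted class has probability at least $\max_jp_j-\epsilon$. It is the most likely class if the gap exceeds $\epsilon$. This proves $\epsilon$-Fisher consistency. Corollary 1 follows by applying Markov's inequality to $\mathcal E(f(X),P(X))$. ∎

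### Proof of Theorem 2

Call $\max_jp_j-p_t$ the *regret* of class $t$ under $p$.

**(a)** This is a quantitative form of the subgradient argument of Ramaswamy and Agarwal (2016). Let $p$ be uniform, and let $u_n$ minimize $V(u,p)+\|u\|^2/n$. Then $\mathcal E(u_n,p)\to0$ and $0\le V(u_n,y)\le kV(0,p)$. Pass to a subsequence on which $\operatorname{pred}(u_n)$ is a fixed class $t$.

There are subgradients $\zeta_{n,y}$ of $V(\cdot,y)+\|\cdot\|^2/n$ at $u_n$ with $\sum_y\zeta_{n,y}=0$. The polytope $\{p'\in\Delta_k:\sum_yp'_y\zeta_{n,y}=0\}$ contains $p$. Let $p^n$ be a vertex that minimizes the $t$th coordinate. It has at most $m+1$ nonzero entries, and $p^n_t\le1/k$. Along a further subsequence, $p^n$ converges to some $p'$ with the same two properties.

Since $u_n$ minimizes $V(\cdot,p^n)+\|\cdot\|^2/n$, we have $V(u_n,p^n)\le V(u,p^n)+\|u\|^2/n$ for every $u$. The values $V(u_n,y)$ are bounded, so $\mathcal E(u_n,p')\to0$. Thus $\epsilon$ is at least the regret of $t$ under $p'$, which is at least $1/(m+1)-1/k$.

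**(b) and (c)** Up to an additive constant, $V(\cdot,p)$ depends on $p$ through $n$ linear functionals. Here $n=m$ in (b) and $n=m(m+3)/2$ in (c). Let $\mathcal N$ be the space of vectors with sum zero on which these functionals vanish. Its codimension is at most $n+1$. We claim that

$$\|h\|_\infty\le2\epsilon\|h\|_1\qquad\text{for all }h\in\mathcal N.$$

We may assume $\|h\|_1=1$ and $h_y=\|h\|_\infty$, so $h_y\le1/2$. Choose $j$ with $h_j<0$. Form $p^0\in\Delta_k$ from $|h|/2$ by adding total mass $1/2$ to the classes $y$ and $j$, divided so that $p^0_y=p^0_j$. The vectors $p^\pm=p^0\pm h/2$ lie in $\Delta_k$ and have the same minimizing sequences. Hence some class $t$ has regret at most $\epsilon$ under both.

If $t\in\{y,j\}$, then $\epsilon\ge(h_y-h_j)/2\ge h_y/2$. Otherwise $t$ has probability zero under one of $p^\pm$, while $p^\pm_y+p^\pm_j\ge1/2$. In that case $\epsilon\ge1/4\ge h_y/2$. This proves the claim.

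By the Hahn–Banach theorem, each $\mathbf 1_{\{y\}}$ is within $2\epsilon$ in the maximum norm of a vector orthogonal to $\mathcal N$. These vectors form a $k\times k$ matrix of rank at most $n+1$. Alon (2009, Theorem 1.1) proved the following. If a real $k\times k$ matrix has diagonal entries at least $1/2$ and other entries at most $\epsilon'$ in absolute value, where $1/(2\sqrt k)\le\epsilon'<1/4$, then its rank is at least $c\log k/\{\epsilon'^2\log(1/\epsilon')\}$. Taking $\epsilon'=2\epsilon$ proves both parts. ∎

### Proof of Theorem 3

The function $\phi(t)=t/(1+t)$ is increasing and subadditive on $[0,\infty)$. Given $p$, put $w_j=\phi(sp_j)$ and $W=\operatorname{diag}(w)$. Then $0\le w_j\le1$ and $\sum_jw_j\le s$.

Steps 1–3 construct a fixed family of sets of classes, with coefficients depending on $p$. The coefficients cover every class, while the overlaps between classes have small norm after scaling by $W^{1/2}$. Steps 4 and 5 use this to define $\psi^*$ and prove recovery.

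We use several standard tools: random incidence structures as in expander-based sparse recovery (Berinde et al., 2008), the removal of high-degree vertices to control a spectral norm (Le et al., 2017), and norm bounds from edge orientations (Hayes, 2006).

**Step 1. A tree of partitions.** A *random bit* is a uniformly random function $[k]\to\{0,1\}$. All random bits below are independent. We build a rooted tree whose nodes are maps from $[k]$ to bit strings. Layer 0 is a single map made of $J$ random bits. Each later layer arises from the previous one by one of two moves.

- In a *split*, every map gets two children, both obtained by deleting its last bit.
- In a *refresh* at position $i$, every map gets one child, obtained by replacing its $i$th bit with a new random bit.

We make a split, refresh each remaining position in turn, and repeat until no bits remain. This gives layers $0,\dots,T$. Layer $\ell$ has $r_\ell$ maps, each with $B_\ell=s/r_\ell$ possible values, and $B_T=1$. We write $r$ and $B$ when the layer is clear.

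A *cell* is a map together with one of its possible values. We also regard it as the set of classes taking that value. Each layer has $s$ cells. A cell in layer $\ell\ge1$ has two *predecessors*. These are the cells of the parent map whose values agree with its value outside the deleted or refreshed position. They are disjoint and cover the cell. Each cell outside the last layer is a predecessor of exactly two cells.

We claim that the bits can be fixed so that, in every layer, every set $\mathcal A$ of cells and every $\mathcal Y\subseteq[k]$ satisfy

$$\sum_{b\in\mathcal A}|b\cap\mathcal Y|\le L\big(|\mathcal A||\mathcal Y|/B+|\mathcal A|+|\mathcal Y|\big).\tag{10}$$

Just before each split, the maps in the current layer are independent and uniform. Hence every layer divides into at most two groups of independent uniform maps, according to the child taken at the latest split.

Let $|\mathcal A|=n_1\ge1$ and $|\mathcal Y|=n_2\ge1$. The contribution $\Sigma$ of one group to the left side of (10) is a sum of independent indicators, one for each pair of a map and a class in $\mathcal Y$. Its mean is at most $n_1n_2/B$, so $\mathbb E\exp(\Sigma)\le\exp(2n_1n_2/B)$. Therefore

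$$\Pr\{\Sigma\ge2n_1n_2/B+4(n_1+n_2)\log k\}\le k^{-4(n_1+n_2)}.$$

There are at most $k^{n_1+n_2}$ choices of sets of these sizes. The total failure probability is at most $2(T+1)/(k^3-1)^2<1$, which proves the claim. Fix such a tree.

We also need a standard fact about hashing.

> **(H)** For an integer $q\ge2$ and $0<\gamma\le1$, there are $n=\lceil9q\gamma^{-2}\log k\rceil$ maps $[k]\to[q]$ such that any two distinct classes receive the same value under at most a fraction $(1+\gamma)/q$ of the maps.

Indeed, for independent uniform maps, Chernoff's inequality bounds the failure probability for one pair by $\exp\{-\gamma^2n/(3q)\}\le k^{-3}$.

**Step 2. Detecting crowded cells.** In a given layer, put $\bar w_j=\phi(Bp_j)$, so that $\sum_j\bar w_j\le B$. The *load* of a cell $b$ is $\lambda_b=\bar w(b)$. Call $b$ *busy* if $\lambda_b>4L$, and *overloaded* if $\lambda_b>4Lg^2$. No cell in the last layer is busy.

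Each layer has at most $B/2$ busy cells. To see this, let $\mathcal A$ be the set of busy cells. Apply (10) to $\mathcal Y=\{j:\bar w_j>t\}$ and integrate over $t\in[0,1]$. This gives

$$4L|\mathcal A|\le\sum_{b\in\mathcal A}\lambda_b\le L(2|\mathcal A|+B).$$

We next estimate the load from a few sums of $p$. Fix maps $\pi_1,\dots,\pi_n$ from (H) with $q=2Lg$ and $\gamma=1/g$. Then $nq=O(L^3g^4)$. Define

$$\rho_b=\frac1{nq}\sum_{i=1}^n\sum_{c=1}^q\phi\big\{B\,p(b\cap\pi_i^{-1}(c))\big\}\in[0,1].\tag{11}$$

Subadditivity gives $\rho_b\le\lambda_b/q$. For a lower bound, note that every set $\mathcal Y$ satisfies

$$\phi\{Bp(\mathcal Y)\}\ge\phi\{\bar w(\mathcal Y)\}=\sum_{j\in\mathcal Y}\frac{\bar w_j}{1+\bar w(\mathcal Y)}.$$

For $j\in b$, the average over $i$ of $\bar w\{b\cap\pi_i^{-1}(\pi_i(j))\}$ is at most $1+(1+1/g)\lambda_b/q$. Jensen's inequality then gives

$$\rho_b\ge\frac{\lambda_b/q}{2+(1+1/g)\lambda_b/q}.$$

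Hence $\rho_b\le2/g$ if $b$ is not busy, and $\rho_b\ge1-2/g$ if $b$ is overloaded.

Let

$$\theta(t)=\sum_{i=\nu}^{2\nu-1}\binom{2\nu-1}it^i(1-t)^{2\nu-1-i}.$$

On $[0,1]$ we have $0\le\theta(t)\le(4t)^\nu$ and $\theta(t)+\theta(1-t)=1$. Put $\kappa_b=\theta(\rho_b)$, except that $\kappa_b=0$ in the last layer. Since $(8/g)^\nu\le1/s$,

$$\kappa_b\le1/s\ \text{ if $b$ is not busy},\qquad\kappa_b\ge1-1/s\ \text{ if $b$ is overloaded}.\tag{12}$$

Finally, give each cell of layer 0 a single formal predecessor $*$. It contains all classes, counts as both busy and overloaded, and has $\kappa_*=1$.

**Step 3. Covering the classes with little overlap.** A *link* $e=(a,b)$ of layer $\ell$ consists of a cell $b$ of that layer and one of its predecessors $a$. We also regard it as the set $a\cap b$. The layer has at most $2s$ links, and each class lies in exactly one link for each map. Put

$$\sigma_e=\frac{\kappa_a-\kappa_b}{r_\ell},\qquad\omega_e=\frac{\kappa_a(1-\kappa_b)+\kappa_b(1-\kappa_a)}{r_\ell},$$

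so that $|\sigma_e|\le\omega_e\le1/r_\ell$. Summing over the links of all layers, define

$$S=\sum_e\sigma_e\mathbf 1_e\mathbf 1_e^T,\qquad K=\sum_e\omega_e\mathbf 1_e\mathbf 1_e^T .$$

Then $|S|\le K$ and $K_{yj}\le K_{yy}\le T+1$. We claim that

$$S_{yy}=1\ \text{ for all }y,\qquad\|W^{1/2}KW^{1/2}\|\le Q:=65(T+1)L^2g^2.\tag{13}$$

For the first claim, choose a path from the root to a leaf uniformly at random. Let $b_0,\dots,b_T$ be the cells containing $y$ along it, and put $b_{-1}=*$. The node of the path in layer $\ell$ is uniform among the $r_\ell$ maps. Hence

$$S_{yy}=\mathbb E\sum_{\ell=0}^T(\kappa_{b_{\ell-1}}-\kappa_{b_\ell})=1 .$$

For the second claim, fix a layer and a unit vector $\xi$. We bound the layer's contribution

$$\sum_e\omega_e\Big(\sum_{j\in e}\sqrt{w_j}\,\xi_j\Big)^2 .$$

Call a link $(a,b)$ *active* if at least one of $a,b$ is busy and at least one of $a,b$ is not overloaded. By (12), an inactive link has $\omega_e\le2/(sr)$. Each class lies in $r$ links and $w(e)\le s$. By the Cauchy–Schwarz inequality, the inactive links contribute at most 2.

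An active link is contained in a cell that is not overloaded, in this layer or the previous one. Subadditivity of $\phi$ therefore gives $w(e)\le4rLg^2$.

The cells $b$ that occur in active links $(a,b)$ number at most $3B$. This is clear in layer 0. In a later layer, such a cell is busy or has a busy predecessor, and Step 2 bounds the count by $B_\ell/2+B_{\ell-1}\le3B_\ell$.

Consider the bipartite incidence graph between active links and classes. Links with the same cell $b$ are disjoint subsets of $b$. By (10), any subgraph on $n_1$ links and $n_2$ classes has at most $4L(n_1+n_2)$ edges, so it has a vertex of degree at most $8L$. Remove such vertices one at a time, and assign each edge to the endpoint removed first. This divides each active link as $e=e'\cup e''$, where $|e'|\le8L$ and each class lies in $e''$ for at most $8L$ active links. Then

$$\Big(\sum_{j\in e}\sqrt{w_j}\,\xi_j\Big)^2\le16L\sum_{j\in e'}\xi_j^2+8rLg^2\sum_{j\in e''}\xi_j^2 .$$

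Since $\omega_e\le1/r$, the active links contribute at most $16L+64L^2g^2$. The whole layer contributes at most $65L^2g^2$, which proves (13).

**Step 4. The matrix $\Phi$ and the weights $\psi^*$.** Put $\beta=1/(2gQ)$. Fix maps $\pi'_1,\dots,\pi'_{n'}$ from (H) with alphabet size $q'=384gQ$ and $\gamma=1$. Let $\Pi_{yj}$ be the fraction of these maps under which $y$ and $j$ receive the same value. Then $\Pi_{yy}=1$, and $\Pi_{yj}\le\beta/96$ for $y\ne j$.

The rows of $\Phi$ are the indicators of all links $e$ and of all sets $e\cap(\pi_i')^{-1}(c)$. They do not depend on $p$. Since $T=O(L^2)$, $q'=O(L^4g^3)$ and $n'=O(L^5g^3)$, there are $O(sL^{11}g^6)$ rows.

Define three symmetric matrices with zero diagonal:

$$E=S\circ\Pi-I,\qquad Z=\beta(K-K\circ\Pi),\qquad M=Z-E .$$

Off the diagonal, $|E|\le\beta K/96$ and $\beta K/2\le Z\le\beta K$. The spectral norm is monotone on matrices with nonnegative entries, so (13) gives

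$$|E|\le Z/48,\qquad Z/2\le M\le2Z,\qquad\|W^{1/2}MW^{1/2}\|\le1/g.\tag{14}$$

Both $I+E$ and $Z$ have the form $\Phi^T(\text{diagonal matrix})\Phi$.

- For $I+E$, the diagonal entry is $0$ on the row $e$ and $\sigma_e/n'$ on the rows $e\cap(\pi_i')^{-1}(c)$.
- For $Z$, the corresponding entries are $\beta\omega_e$ and $-\beta\omega_e/n'$.

Because $\sum_{e\ni y}\omega_e\le T+1$ and $2\beta(T+1)\le1$, every $\xi\in\mathbb R^k$ satisfies

$$\|(I+E)\xi\|_\infty\le(T+1)\|\Phi\xi\|_\infty,\qquad\|Z\xi\|_\infty\le\|\Phi\xi\|_\infty.\tag{15}$$

Now define

$$\mu=W^{1/2}\sum_{i\ge0}(W^{1/2}MW^{1/2})^i\,W^{1/2}\mathbf 1,\qquad\psi^*=\psi^*(p)=\mathbf 1+Z\mu .$$

By (14) the series converges, $\mu\ge0$, and $\mu=W(\mathbf 1+M\mu)$. Hence $\psi^*\ge\mathbf 1$ and $W\psi^*\le2W(\mathbf 1+M\mu)=2\mu$. It follows that $ZW\psi^*\le2Z\mu\le2\psi^*$.

If $\|\psi-\psi^*\|_\infty\le1/2$, then $\psi^*/2\le\psi\le3\psi^*/2$. Consequently

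$$\psi\ge\tfrac12\mathbf 1,\qquad ZW\psi\le6\psi.\tag{16}$$

**Step 5. Recovery.** Let $h=p'-p$, $\xi=\psi\circ h$ and $t=\|h\|_\infty$. By assumption $\|\Phi\xi\|_\infty\le\delta$. Suppose that $t>1/s$. Since $p'\ge0$, the negative part of $h$ satisfies

$$h_j^-\le\min(p_j,t)\le t\min(sp_j,1)\le2tw_j .$$

Thus $\xi^-\le2tW\psi$. By (15) and (16),

$$Z|\xi|=Z\xi+2Z\xi^-\le\delta\mathbf 1+24t\psi .$$

Using (14) and (15), we obtain

$$|\xi|\le|(I+E)\xi|+\tfrac1{48}Z|\xi|\le(T+2)\delta\,\mathbf 1+\tfrac t2\psi .$$

At a class $y$ with $|h_y|=t$, this says $t\psi_y/2\le(T+2)\delta$. Since $\psi_y\ge1/2$, we get $t\le4(T+2)\delta=1/s$, a contradiction. ∎

### Proof of Theorem 4

We approximate $\mu$ by $\nu$ ridge regressions, and then show that a cascade can carry them out.

**Step 1. A preconditioner.** There is a matrix $\Psi$ with $O(g^2sL)$ rows and entries in $[-1,1]$ such that

$$\big|\|\Psi\xi\|^2-\|\xi\|^2\big|\le\|\xi\|^2/(4g)$$

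for all $\xi\in\mathbb R^k$ with at most $2s$ nonzero entries. This is the restricted isometry property of a normalized random sign matrix (Foucart and Rauhut, 2013, Theorem 9.2). If $2s>k$, take $\Psi=I$.

Put $F=\Psi^T\Psi$ and $F_0=F-I$. Then $|\zeta^TF_0\zeta'|\le\|\zeta\|\|\zeta'\|/(4g)$ whenever $\zeta$ and $\zeta'$ each have at most $s$ nonzero entries.

For a unit vector $\xi$, the vector $\zeta=W^{1/2}\xi$ satisfies $\|\zeta\|\le1$ and $\|\zeta\|_1\le\sqrt s$. Sort its entries by decreasing absolute value and cut them into groups of size $s$. The Euclidean norms of the groups sum to at most $\|\zeta\|+\|\zeta\|_1/\sqrt s\le2$. Therefore

$$\|W^{1/2}F_0W^{1/2}\|\le1/g.\tag{17}$$

**Step 2. The iteration.** Put $D=\operatorname{diag}(sp)$ and $G=(I+E)-Z=I-M$. Starting from $\chi_0=0$, define

$$\zeta_t=\mathbf 1+(F-G)D\chi_t,\qquad\chi_{t+1}=\zeta_t-\Psi^T(I+\Psi D\Psi^T)^{-1}\Psi D\zeta_t.\tag{18}$$

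The Woodbury identity gives $(I+FD)\chi_{t+1}=\zeta_t$. Put $\mu_t=D\chi_t$. Multiplying by $D$ and using $W=(I+D)^{-1}D$, we find

$$\mu_{t+1}=W\{\mathbf 1+(F_0+M)\mu_t-F_0\mu_{t+1}\}.$$

Write $\mu_t-\mu=W^{1/2}\xi_t$, with $\xi_t$ supported where $p$ is positive. Subtracting $\mu=W(\mathbf 1+M\mu)$ gives

$$\xi_{t+1}=W^{1/2}(F_0+M)W^{1/2}\xi_t-W^{1/2}F_0W^{1/2}\xi_{t+1}.$$

By (14) and (17), $\|\xi_{t+1}\|\le(4/g)\|\xi_t\|$. The series for $\mu$ gives $\|\xi_0\|\le2\sqrt s$. Hence

$$\|\mu_\nu-\mu\|_1\le\sqrt s\,\|\xi_\nu\|\le2s(4/g)^\nu\le1 .$$

The entries of $Z$ are at most $\beta(T+1)\le1/4$. Therefore $\|\mathbf 1+Z\mu_\nu-\psi^*\|_\infty\le1/4$.

**Step 3. The cascade.** One block of a cascade can perform any of the following operations, or many of them in parallel.

1. It can apply a matrix with entries affine in $p$ to the earlier blocks and the constant 1. Take $H_{t,y}=I$. Constant entries are available because $\sum_yp_y=1$.
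2. It can multiply an earlier coordinate $o$ by $\phi\{Bp(\mathcal Y)\}$ for a fixed set $\mathcal Y$. The new coordinate $o'$ solves $\{1+Bp(\mathcal Y)\}o'=Bp(\mathcal Y)\,o$, which has the form (7).
3. It can apply $(I+\Psi D\Psi^T)^{-1}$ to an earlier block. Take $H_{t,y}=I+s\Psi_y\Psi_y^T$, where $\Psi_y$ is the $y$th column of $\Psi$.

By (11), multiplying a coordinate by $\rho_b$ takes two blocks and $O(L^3g^4)$ new coordinates. Multiplying it by $\kappa_b$ takes at most $2\nu-1$ such multiplications and one linear combination. Both $\sigma_e$ and $\omega_e$ are linear combinations of $\kappa_a$, $\kappa_b$ and $\kappa_a\kappa_b$. Multiplying a coordinate by either of them thus takes $O(\nu)$ blocks and $O(\nu L^3g^4)$ new coordinates.

No vector of length $k$ needs to be stored. We represent $\chi_t$ and $\zeta_t$ by their coefficients in a linear combination of $\mathbf 1$, the rows of $\Phi$ and the rows of $\Psi$. Given the coefficients of $\chi_t$, one round of (18) proceeds as follows.

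- Operation 1 gives $\Phi D\chi_t$ and $\Psi D\chi_t$.
- By Step 4 of the proof of Theorem 3, $G$ has the form $\Phi^T(\text{diagonal matrix})\Phi$. Each diagonal entry is a fixed linear combination of some $\sigma_e$ and $\omega_e$. Multiplying the coordinates of $\Phi D\chi_t$ by these entries, in parallel, gives coefficients for $GD\chi_t$, and hence for $\zeta_t$.
- Operations 1 and 3 then give coefficients for $\chi_{t+1}$.

After $\nu$ rounds, the first two steps with $Z$ in place of $G$ give a block $\alpha(p)$ with $\Phi^T\alpha(p)=Z\mu_\nu$. One more use of operation 1 gives $v(p)$.

In total there are $O(\nu^2)$ blocks. The number of coordinates is

$$O(\nu)\cdot O(sL^{11}g^6)\cdot O(\nu L^3g^4)=O(\nu^2sL^{14}g^{10}).$$

The coefficients of $\theta$ are at most $3^{2\nu}\le s^4$ in absolute value, and all other matrix entries are at most $1+s$. ∎

### Proof of Theorem 5

The matrices $\sum_yp_yH_{t,y}$ have inverses of norm at most 1. Forward substitution in (7) therefore gives $1+\|U(p)\|\le(1+\Theta)^N\le\Gamma$. It also gives, for all $u$, $u'$ and $p\in\Delta_k$,

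$$\|u-u'\|\le\Gamma\max_t\|d_t(u,p)-d_t(u',p)\|.\tag{19}$$

Applying (19) to the point mass at $y$, we see that the quadratic part of $V(\cdot,y)$ is at least $\tau^N\Theta^{-1}\Gamma^{-2}\|u\|^2$. So (8) has the form (3) with $A_y$ of full column rank. The entries of $A_y$ and $z_y$ are at most $\sqrt\tau\,\Theta\le1$ in absolute value. If $u^*$ minimizes $V(\cdot,p)$, the same bound on the quadratic part gives

$$\mathcal E(u,p)\ge\tau^N\Theta^{-1}\Gamma^{-2}\|u-u^*\|^2.\tag{20}$$

Now differentiate $V(u,p)$ with respect to $u_t$. The terms of (8) with index below $t$ contribute nothing, and term $t$ contributes $2\tau^td_t(u,p)$. Since $\|d_{t'}(u,y)\|\le2\Theta(1+\|u\|)$, a term $t'>t$ contributes a vector of norm at most $4\tau^{t'}\Theta^2(1+\|u\|)$. The gradient vanishes at $u^*$ and $\tau\le1/2$, so

$$\|d_t(u^*,p)\|\le4\tau\Theta^2(1+\|u^*\|)\qquad\text{for every }t.$$

Because $d_t(U(p),p)=0$, inequality (19) yields

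$$\|u^*-U(p)\|\le4\tau\Theta^2\Gamma\{\Gamma+\|u^*-U(p)\|\}\le\frac\eta4+\frac14\|u^*-U(p)\|.$$

Thus $\|u^*-U(p)\|\le\eta/3$. Under the stated bound on $\mathcal E(u,p)$, inequality (20) gives $\|u-u^*\|\le\eta/2$. The triangle inequality completes the proof. ∎
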